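# Sharp group size thresholds for factor-augmented group effect selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many variables a group must contain before its effect can be selected through its latent factors. Factor-augmented group effect selection (FAGES) is known to be consistent when the group sizes are of the order of the sample size $n$. We consider $J$ groups, each with at least $p$ variables and a known, bounded number of pervasive factors. At most $s$ groups are active, and each carries at least a share $\tau$ of the coefficient norm. For sub-Gaussian linear models with unknown error variance and well-conditioned factors, we find the threshold in $p$ for exact selection, including its constant, when $s\to\infty$ and $n\tau^2/\log J\to\infty$. The threshold has order $s/\tau$ if the idiosyncratic components are independent of all factors but may be correlated across groups. It has order $s/\tau^2$ if each is only uncorrelated with the factors of its own group. Below the threshold, two models with different active groups generate the same distribution. Above it, a polynomial-time selector with a negative ridge penalty succeeds, given $s$, $\tau$ and the idiosyncratic noise bound. The lower bounds extend to every link function, the first losing at most a factor $\sqrt2$.

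## Introduction

Gene set analysis often replaces each pathway by a few principal components and asks which pathways affect the outcome, given the others. Yang[1] formalized this practice as FAGES. The theory in [1] requires that every group contain of the order of $n$ variables, that the number $J_0$ of active groups be $o(n^{1/2})$, and that every non-zero effect dominate both $(J_0/n)^{1/2}$ and $(\log J/n)^{1/2}$. A pathway does not grow when more patients are recruited, so it matters how far these requirements can be relaxed.

For a single panel with a fixed number of factors, Bai and Ng[2] showed that factor estimation can be ignored when $\sqrt n/p\to0$, and Gonçalves and Perron[3] derived the bias at the boundary. Bing et al.[4] obtained minimax rates for a growing number of factors in an identifiable model with non-sparse coefficients. Niu and Luo[5] gave upper bounds for a group LASSO on estimated multi-view factors. The lower bounds of Fan and Gu[6] and Chai et al.[7] contain a term $1/p$, but concern prediction. None of these results gives the group size needed for selection.

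Estimated factors are also covariates measured with error. Sparse regression has been studied with bounded errors[8] and with known or estimable error covariance[9,10], and prediction has been studied with vanishing isotropic errors[11]. It is classical that an unknown error covariance destroys identification in Gaussian models[12,13], and that an upper bound on it confines the coefficients to an ellipsoid[14]. Our examples build on this exchange of covariance between signal and error. Here the exchange must preserve sparsity, the minimum effect and the factor model of every group. To cover all link functions, it must also preserve the joint law of the covariates and the linear predictor.

We obtain two thresholds with matching constants, which to our knowledge are the first of their kind. For linear models with $J_0$ comparable effects and $n\gg J_0\log J$, they have orders $J_0^{3/2}$ and $J_0^2$. The first applies under the independence assumption of [1]. For group sizes of order $n$, it extends selection consistency from $J_0=o(n^{1/2})$ to $J_0=o(n^{2/3})$, and no method can improve this exponent. The second applies when each group is only required to follow its own factor model. In that case the exponent $1/2$ cannot be improved.

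## Materials and Methods

### Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$ for arrays with $n$ rows. Bold letters denote samples: $\mathbf X_j$ has $n$ independent copies of $X_j^\top$ as rows. A subscript $j$ or $A$ extracts the block of group $j$ or of the groups in $A$. The symbol $\preceq$ is the positive semidefinite order. For a random vector, $\|\cdot\|_{\psi_2}$ is the largest sub-Gaussian norm of its projections on unit vectors.

### Background

#### Approximate factor model

The groups and the linear predictor are
$$X_j=\Lambda_jF_j+e_j\in\mathbb R^{p_j}\quad(1\le j\le J),\qquad \eta=\sum_{j=1}^JF_j^\top\theta_j, \tag{1}$$
with $F_j\in\mathbb R^{K_j}$ and $\operatorname{cov}(F_j)=I$. We stack the blocks into $X,F,e,\theta$, put $\Sigma=\operatorname{cov}(F)$, and observe $n$ independent copies of $(X,y)$. The active set is $S=\{j:\theta_j\ne0\}$, and $J_0=|S|$. The population version of the averaged group effect of [1] is $\|\theta_j\|$.

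#### Group effect selection

Let $\hat{\mathbf F}_j/\sqrt n$ contain the first $K_j$ left singular vectors of $\mathbf X_j$. In the linear model, FAGES with the group minimax concave penalty (MCP) minimizes
$$\tfrac12\|\mathbf y-\hat{\mathbf F}\vartheta\|_n^2+\sum_j\rho^{\rm mcp}_{\lambda_0\sqrt{K_j}}(\|\vartheta_j\|). \tag{2}$$
The function $\rho^{\rm mcp}_t$ has slope $t$ at zero and is constant beyond a fixed multiple of $t$.

### Statistical methodology

Our selector uses a bound $s$ on $J_0$, the minimum share $\tau$, and a bound $\sigma^2/p$ on the noise-to-signal ratio of a group. These are defined in (C2) and (C3) below. Put
$$\kappa=\sqrt{\log J/n}+\tau/\sqrt s,\qquad \lambda=\sqrt{\kappa\tau},\qquad \mathrm{RSS}(A)=\min_\vartheta\|\mathbf y-\hat{\mathbf F}_A\vartheta\|_n^2 .$$

1. **Search.** Start with $A=\emptyset$. Use the levels $t=2^{-i}\|\mathbf y\|_n$ for $i=0,1,\dots$, ending with the first $i$ for which $2^{-i}\le\lambda$. At each level, repeatedly add a group that lowers RSS by more than $2t^2$, or delete one that raises it by less than $t^2$, until neither is possible.

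2. **Refit.** On the final set $A$, compute the minimizer $\hat\vartheta$ of
$$\|\mathbf y-\hat{\mathbf F}_A\vartheta\|_n^2-\gamma\|\vartheta\|^2,\qquad \gamma=\frac{s\sigma^2}{2p}. \tag{3}$$
If this quadratic is not strictly convex, return $A$.

3. **Threshold.** Return $\hat S=\{j\in A:\|\hat\vartheta_j\|>\tau\|\hat\vartheta\|/2\}$.

The search is a variant of forward–backward selection[15]. Each move lowers
$$Q_t(A)=\mathrm{RSS}(A)+\tfrac32t^2|A|$$
by more than $t^2/2$, and $0\le Q_t\le\|\mathbf y\|_n^2$ along the path. There are therefore $O(\lambda^{-2})$ moves, which is $O(n)$ in the setting of Theorem 2.

The ridge term in (3) is negative and is $s/2$ times the usual attenuation correction $\sigma^2/p$. Correlation between groups can place the eigenvalues of the factor error covariance anywhere in $[0,s\sigma^2/p]$, and (3) corrects to the midpoint. This is analogous to taking the center of the ellipsoid in [14].

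### Large sample property

Fix $0<a<1$, $b\ge2$, $\sigma>0$, an integer $K$, and a constant $L$ that is sufficiently large in terms of $a$ and $b$. We use the following conditions.

**(C1)** The dimensions $K_j\le K$ are known, $\mathrm EF=0$, $aI\preceq\Sigma\preceq bI$, and $\|F\|_{\psi_2}\le L$.

**(C2)** For each $j$, $p_j\ge p$ and $\Lambda_j^\top\Lambda_j\succeq p_jI$. Moreover, $\mathrm Ee_j=0$, $\operatorname{cov}(e_j)\preceq\sigma^2I$, $\|e_j\|_{\psi_2}\le L\sigma$, and $\operatorname{cov}(e_j,F_j)=0$.

**(C3)** $1\le|S|\le s$, and $\|\theta_j\|\ge\tau\|\theta\|$ for all $j\in S$.

**(C4)** $y=\eta+\xi$, where $\xi$ is centered, independent of $(F,e)$, and $\|\xi\|_{\psi_2}\le L\|\theta\|$.

**(C5)** $e$ is independent of $F$.

Let $\mathcal P_1$ be the class defined by (C1)–(C5), and $\mathcal P_2$ the class defined by (C1)–(C4). Condition (C2) constrains one group at a time, as does (A1) of [1]. Condition (C5) is the independence imposed in (A2) of [1], and leaves the dependence among $e_1,\dots,e_J$ unrestricted. Dropping it lets the variables of one pathway load weakly on the factors of another.

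For other responses we replace (C4) by the following condition.

**(C4′)** The law of $y$ given $(F,e)$ depends only on $\eta$. The means $\mathrm E(F\mid\eta)$ and $\mathrm E(e\mid\eta)$ are linear in $\eta$, and $0<\|y\|_{\psi_2}\le L|\operatorname{cov}(y,\eta)|/\operatorname{sd}(\eta)$.

The linearity requirement is that of Li and Duan[16]. For large $L$, (C4′) covers logistic regression with jointly Gaussian $(F,e)$ and $\|\theta\|\asymp1$.

Define
$$\mu=\frac{\sqrt{1-a}}{2a},\qquad \nu=\frac{a+b-1}{ab},\qquad p_1^*=\mu\sigma^2\,\frac s\tau,\qquad p_2^*=4\nu\sigma^2\,\frac s{\tau^2}. \tag{4}$$
Throughout, $s\to\infty$, $s\le J$ and $s\tau^2\le1$. The last inequality is natural, because (C3) forces $|S|\le\tau^{-2}$. Fix $\epsilon\in(0,1)$.

**Theorem 1 (impossibility of selection)** *In each case below, for all large $s$, there are two models with different active sets and the stated properties.*

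*(a) If $p\le(1-\epsilon)p_1^*$, they are Gaussian members of $\mathcal P_1$ with the same law of $(X,y)$.*

*(b) If $p\le(1-\epsilon)(1-s\tau^2/2)^{1/2}p_1^*$, they satisfy (C1)–(C3) and (C5) and have the same law of $(X,\eta)$.*

*(c) If $p\le(1-\epsilon)p_2^*$, they satisfy (C1)–(C3) and have the same law of $(X,\eta)$.*

*In all cases $K_j=1$, $\Lambda_j=1_p$ and $\operatorname{cov}(e_j)=\sigma^2I_p$. In (b) and (c), $\eta$ may be taken standard normal or uniform on $[-1,1]$, and $\mathrm E(F\mid\eta)$ and $\mathrm E(e\mid\eta)$ are linear.*

**Theorem 2 (attainment of the thresholds)** *Let $i\in\{1,2\}$, $p\ge(1+\epsilon)p_i^*$ and $n\tau^2/\log J\to\infty$. Then $\Pr(\hat S=S)\to1$ uniformly over $\mathcal P_i$. If also $s/(n\tau)\to0$, the same holds with (C4′) in place of (C4), after adding $\sqrt{\tau s/n}$ to $\kappa$.*

**Theorem 3 (model selection consistency of FAGES)** *Let $i\in\{1,2\}$, $p/p_i^*\to\infty$ and $n\tau^2/\log J\to\infty$. There is a deterministic sequence $\lambda_0$ such that, with probability tending to one, (2) has a strict local minimizer with active set $S$. The convergence is uniform over the members of $\mathcal P_i$ with $\|\theta\|=1$.*

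**Theorem 4 (non-identification of group effects)** *Let $s/p\to0$ and $\tau=1/(2\sqrt s)$. For large $s$ there are two Gaussian models satisfying (C1)–(C3), with $\|\theta\|\asymp1$, the same active set and the same law of $(X,\eta)$, in which one effect $\|\theta_j\|$ differs by at least $c\sqrt{s/p}$. There is also such a pair satisfying (C5), with difference at least $cs/p$. Here $c>0$ depends only on $a,b,\sigma$.*

In Theorem 1, every selector fails with probability at least $1/2$ under one of the two models, whatever the sample size. This remains true if the loadings and the within-group noise covariances are supplied. Parts (b) and (c) apply to any response generated from $\eta$, including $y=\eta$. Thus $p_1^*$ and $p_2^*$ are sharp thresholds for $\mathcal P_1$ and $\mathcal P_2$.

For $p\asymp n$, $\|\theta\|\asymp1$ and $n\tau^2/\log J\to\infty$, the orders compare as follows.

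| | Smallest effect $\tau$ | Number of comparable effects, $\tau\asymp s^{-1/2}$ |
|---|---|---|
| Required in [1] | $\tau\gg\sqrt{s/n}$ | $s=o(n^{1/2})$ |
| Threshold in $\mathcal P_1$ | $s/n$ | $n^{2/3}$ |
| Threshold in $\mathcal P_2$ | $\sqrt{s/n}$ | $n^{1/2}$ |

Theorem 4 limits the suggestion in [1] to ignore the asymptotic bias. Suppose an estimator of $\|\theta_j\|$ has a centered normal limit at rate $\sqrt n$ under both models. Then the two effects must differ by $o(n^{-1/2})$. Under (C5) this requires $p\gg s\sqrt n$, which for $p\asymp n$ is exactly $s^2/n\to0$. That condition can therefore be relaxed for selection, but not for such inference. Without (C5), such inference requires $p\gg sn$.

## Results

We prove Theorems 1 and 4 through three examples. Theorems 2 and 3 are proved in the supplementary information.

### Common settings

Put $\delta=\sigma^2/p$ and fix a small $\zeta>0$. Let $k$ be the largest even integer with $2k\le(1-\zeta)s$. We use one group, relabelled $0$, and two further sets $I_1,I_2$ of $k$ groups each. For scalars $F_j$ and $u_j$ with variances $1$ and $\delta$, set
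$$X_j=1_p(F_j+u_j)+e_j^\perp,\qquad e_j^\perp\sim\mathcal N\{0,\sigma^2(I_p-1_p1_p^\top/p)\},$$
where the $e_j^\perp$ are independent of each other and of everything else. Then $e_j=1_pu_j+e_j^\perp$ has covariance $\sigma^2I_p$. It suffices to match the laws of $(F+u,y)$ or $(F+u,\eta)$. All remaining groups have zero coefficients and independent Gaussian $F_j,u_j$, and are omitted.

In $\mathbb R^{2k+1}$, let $h_0$ be the coordinate vector of group $0$. Let $h_1,h_2$ be the normalized indicators of $I_1,I_2$. Let $h_3$ have alternating entries $\pm k^{-1/2}$ on $I_2$ and zeros elsewhere. These four vectors are orthonormal.

Fix $x_1\in(a,1)$ and $x_2\in(1,b)$, and put
$$x=x_1+x_2-1,\qquad \rho=\sqrt{(1-x_1)(x_2-1)},\qquad M=\begin{pmatrix}1&-\rho\\-\rho&x\end{pmatrix}.$$
The eigenvalues of $M$ are $x_1$ and $x_2$. The entry $\mu'=(M^{-1})_{12}=\rho/(x_1x_2)$ tends to $\mu$ as $(x_1,x_2)\to(a,2)$. The entry $\nu'=(M^{-1})_{11}=x/(x_1x_2)$ tends to $\nu$ as $(x_1,x_2)\to(a,b)$.

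Each example has a parameter $d\to0$ that must satisfy
$$0<d\le2k\delta. \tag{5}$$

The first two examples reverse the sign of the noise correlation between $I_1$ and $I_2$. Let $u_\pm\sim\mathcal N(0,D_\pm)$ be independent of the factors, where
$$D_\pm=\delta I-\frac d{2k}(I-h_0h_0^\top)+\frac d2(h_1\pm h_2)(h_1\pm h_2)^\top .$$
These matrices have diagonal $\delta$ and are positive semidefinite by (5). Their difference is
$$H=D_+-D_-=d(h_1h_2^\top+h_2h_1^\top).$$

For a unit vector $w\in\operatorname{span}(h_1,h_2)$, take the factor covariances
$$\Sigma_+=I-\rho(h_0w^\top+wh_0^\top)+(x-1)\{ww^\top-\operatorname{diag}(w_j^2)\},\qquad \Sigma_-=\Sigma_++H .$$
Both have unit diagonal. Both are within $O(1/k+d)$ of the matrix that acts as $M$ on $\operatorname{span}(h_0,w)$ and as the identity on its complement. Hence their eigenvalues lie in $[a,b]$ for large $s$, and $h_0^\top\Sigma_+^{-1}w=\mu'+o(1)$.

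Given a vector $\theta_-$ of bounded norm, define $\theta_+=\theta_-+\Sigma_+^{-1}H\theta_-$ and $v_\pm=\theta_\pm^\top\Sigma_\pm\theta_\pm$. Then
$$\Sigma_++D_+=\Sigma_-+D_-,\qquad \Sigma_+\theta_+=\Sigma_-\theta_-=:g,\qquad v_+-v_-=\theta_+^\top H\theta_-. \tag{6}$$
The matrix $\Sigma_+$ preserves $\operatorname{span}(h_0,h_1,h_2)$. Thus $\theta_+-\theta_-$ lies in this span and has norm $O(d)$, so its entries on $I_1\cup I_2$ are $O(d/\sqrt k)$.

### Example 1: Linear regression

Take
$$w=\theta_-=(h_1+h_2)/\sqrt2,\qquad d=(1+\zeta)\tau/\mu'.$$
Under the hypothesis of Theorem 1(a),
$$2k\delta\ge\frac{(1-\zeta-o(1))\tau}{(1-\epsilon)\mu}.$$
Hence (5) holds if $\zeta$ is small and $\mu'$ is close to $\mu$.

Since $H\theta_-=dw$, the coefficient of group $0$ is zero in $\theta_-$ and $(1+\zeta+o(1))\tau$ in $\theta_+$. The entries of $\theta_-$ on $I_1\cup I_2$ equal $(2k)^{-1/2}\ge\tau/\sqrt{1-\zeta}$, and those of $\theta_+$ differ by $o(\tau)$. Both vectors have norm $1+o(1)$, so both satisfy (C3).

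Let $F_\pm\sim\mathcal N(0,\Sigma_\pm)$. Use Gaussian response errors with variance $1$ in the minus model and $1+v_--v_+=1+o(1)$ in the plus model. By (6), $(F+u,y)$ has the same covariance, and hence the same law, in both. This proves Theorem 1(a). ∎

### Example 2: Logistic regression and general links

A logistic model has no free error variance, so we now match the law of $\eta$ itself. Put $\alpha=(1-s\tau^2/2)^{1/2}\ge2^{-1/2}$, and take
$$w=h_2,\qquad \theta_-=\alpha h_1+\sqrt{1-\alpha^2}\,h_3+th_2,\qquad d=\frac{(1+\zeta)\tau}{\alpha\mu'} .$$
The hypothesis of Theorem 1(b) gives (5) as before. Here $H\theta_-=d(\alpha h_2+th_1)$, and
$$v_+-v_-=2d\alpha t+(H\theta_-)^\top\Sigma_+^{-1}H\theta_- .$$
The last term lies in $(0,d^2(1+t^2)/a]$. The sum is therefore positive at $t=0$, and negative at $t=-2d/a$ for large $s$. Choose a root $t=O(d)$, so that $v_+=v_-=v$.

The coefficient of group $0$ is again zero in $\theta_-$ and $(1+\zeta+o(1))\tau$ in $\theta_+$. On $I_1\cup I_2$, the entries of both vectors have absolute value at least
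$$\sqrt{(1-\alpha^2)/k}-o(\tau)\ge\tau/\sqrt{1-\zeta}-o(\tau).$$
Both norms are $1+o(1)$, so (C3) holds.

Let $\eta$ be centered normal or uniform with variance $v$, and define
$$F_\pm=g\eta/v+\phi_\pm,\qquad \phi_\pm\sim\mathcal N(0,\Sigma_\pm-gg^\top/v),$$
with $\phi_\pm$ independent of $\eta$. The displayed covariance is positive semidefinite by the Cauchy–Schwarz inequality, and it annihilates $\theta_\pm$. Thus $\operatorname{cov}(F_\pm)=\Sigma_\pm$ and $\theta_\pm^\top F_\pm=\eta$. The sub-Gaussian norm of $F_\pm$ is $O(\sqrt b)$.

Given $\eta$,
$$F_\pm+u_\pm\sim\mathcal N(g\eta/v,\ \Sigma_\pm+D_\pm-gg^\top/v),$$
which by (6) does not depend on the sign. Multiplying both coefficient vectors by one constant gives $\eta$ the required scale. This proves Theorem 1(b). ∎

### Example 3: Weak cross-loadings

Take $d=(1+\zeta)^2\tau^2/(4\nu')$. Under the hypothesis of Theorem 1(c), (5) holds if $\zeta$ is small and $\nu'$ is close to $\nu$.

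Let $T$ be centered normal or uniform with variance $x$, and let $W\sim\mathcal N(0,1)$ be independent of it. Put
$$F_0=-\frac\rho xT+\frac W{\sqrt{\nu'}},\qquad V=-\sqrt d\,W,\qquad T'=\frac{(x-d)T+2xV}{x+d},\qquad V'=T+V-T'.$$
Direct calculation shows that $(T,V)$ and $(T',V')$ both have covariance $\operatorname{diag}(x,d)$. The covariance of $(F_0,T)$ is $M$, and that of $(F_0,T')$ is $M+o(1)$.

On $I_1\cup I_2$, let $h=1_{2k}/\sqrt{2k}$. The two models are
$$(F,u)=(hT+\phi,\ hV+u')\qquad\text{and}\qquad(F,u)=(hT'+\phi,\ hV'+u'),$$
where
$$\phi\sim\mathcal N\Big\{0,\frac{2k-x}{2k-1}(I-hh^\top)\Big\},\qquad u'\sim\mathcal N\Big\{0,\Big(\delta-\frac d{2k}\Big)I\Big\}.$$
They share $F_0$ and $u_0\sim\mathcal N(0,\delta)$. The variables $T,W,\phi,u',u_0$ are independent.

In both models $\operatorname{var}(F_j)=1$, $\operatorname{var}(u_j)=\delta$ and $\operatorname{cov}(F_j,u_j)=0$. The eigenvalues of $\Sigma$ tend to $x_1$, $x_2$ and $1$. Thus (C1) and (C2) hold. Moreover, $F+u$ is the same random vector in both.

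Set $\eta=T$. In the first model the coefficients are $h$, and group $0$ is inactive. Substituting $W=\sqrt{\nu'}(F_0+\rho T/x)$ into $T'$ and solving for $T$ gives
$$\eta=(1+o(1))\,T'+(2+o(1))\sqrt{\nu'd}\,F_0, \tag{7}$$
with deterministic coefficients. In the second model the coefficients are therefore $(1+o(1))h$ on $I_1\cup I_2$ and $(1+\zeta+o(1))\tau$ for group $0$. Both models satisfy (C3). Every variable is a multiple of $T$ plus an independent centered term, so the conditional means are linear. Rescaling as in Example 2 proves Theorem 1(c). ∎

### Consequence for effect estimation

Repeat Examples 2 and 3 with Gaussian variables, $\zeta=1/2$, $\alpha=2^{-1/2}$ and $d=2k\delta\asymp s/p$. Omit the final rescaling, and add $1$ to the coefficient of group $0$ in both models.

In Example 2, make this addition before defining $g$ and $v$. Since $Hh_0=0$, it preserves (6) and $v_+=v_-$. In Example 3, it adds the same variable $F_0$ to both linear predictors. The laws of $(X,\eta)$ therefore still agree.

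The coefficient norms tend to $\sqrt2$, and the entries on $I_1\cup I_2$ have absolute value $(1+o(1))\sqrt{2/s}$. Hence (C3) holds with $\tau=1/(2\sqrt s)$, and the active sets agree. The two effects of group $0$ differ by $(\alpha\mu'+o(1))d$ in Example 2 and, by (7), by $(2+o(1))\sqrt{\nu'd}$ in Example 3. This proves Theorem 4. ∎

## Discussion

The factors of each group can be estimated accurately while the set of active groups remains unidentified. Errors of variance $\sigma^2/p$ in $s$ groups can align, and a correlated inactive group then absorbs their combined effect. In Examples 1 and 2, the correlation between any two distinct idiosyncratic variables is at most $1/p$ in absolute value, and every group follows an exact factor model.

Several limitations remain. The thresholds are worst-case statements, and further assumptions, such as independence of $e_1,\dots,e_J$, exclude our examples. The selector requires $s$, $\tau$, $\sigma^2/p$ and the $K_j$, and we have not studied adaptation to them. For nonlinear links, our upper bound needs (C4′) and $s=o(n\tau)$. Under (C5) with a fixed response family, the constants in Theorems 1(b) and 2 agree when $s\tau^2\to0$, but otherwise leave a gap of at most $\sqrt2$.

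## Supplementary information: proofs of Theorems 2 and 3

### Preliminaries

Constants $c,C>0$ depend only on $a,b,\sigma,K,L,\epsilon$. Bounds on random quantities hold with probability tending to one, simultaneously over the indicated sets and uniformly over the model class.

Under (C4′), replace $\theta$ by $\theta\operatorname{cov}(y,\eta)/\operatorname{var}(\eta)$, which preserves $S$ and (C3). Conditioning on $\eta$ shows that $\xi=y-F^\top\theta$ then satisfies $\mathrm E(F\xi)=0$ and $\mathrm E(e\xi)=0$. Also $\|\xi\|_{\psi_2}\le C\|\theta\|$. The selector is invariant to rescaling $y$, so in every case we assume $\|\theta\|=1$. Then $c\le\|\mathbf y\|_n\le C$ and $\|\boldsymbol\xi\|_n\le C$.

From now on, put
$$\delta=\sigma^2/p,\qquad d=s\delta,\qquad \ell=\tau/\kappa,\qquad m=s\sqrt\ell .$$
Let $\Delta=d$ if $i=1$, and $\Delta=\sqrt d$ if $i=2$. The hypotheses imply
$$\ell\to\infty,\quad \ell\le\sqrt s\le1/\tau,\quad d\le\Delta\le C\tau,\quad \frac{m\log J}n\le\ell^{-3/2},\quad \sqrt s\Big(\frac1n+\frac1p\Big)\le C\kappa. \tag{S1}$$

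We use the following inequality ([17], Remark 5.40). If $\mathbf W$ has $n$ independent copies of a centered $W\in\mathbb R^N$ as rows, then with probability at least $1-2e^{-z}$,
$$\|\mathbf W^\top\mathbf W/n-\operatorname{cov}(W)\|\le C\|W\|_{\psi_2}^2\Big\{\sqrt{\frac{N+z}n}+\frac{N+z}n\Big\}. \tag{S2}$$

Define $u_j=(\Lambda_j^\top\Lambda_j)^{-1}\Lambda_j^\top e_j$, so that $\operatorname{cov}(u_j)\preceq\delta I$ and $\|u_j\|_{\psi_2}\le L\sqrt\delta$. Let $\mathbf U_j$ be its sample matrix, and let $P_j$ project on the columns of $\hat{\mathbf F}_j$. Put
$$\mathbf Z_j=\mathbf F_j+\mathbf U_j,\qquad \mathbf G_j=P_j\mathbf Z_j,\qquad \mathbf R=\mathbf G-\mathbf Z,\qquad \hat\Gamma=\mathbf G^\top\mathbf G/n,\qquad \mathbf v=\mathbf U\theta .$$

**Lemma 1 (estimated factors)** *For all $|A|\le m$,*
$$\|\mathbf U_A\|_n^2\le(1+o(1))|A|\delta,\qquad \|\mathbf R_A\|_n\le C\kappa\sqrt{|A|/s}.$$
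*Both $\mathbf F_A^\top\mathbf F_A/n$ and $\hat\Gamma_{AA}$ equal $\Sigma_{AA}+o(1)$ in operator norm.*

*Proof.* Apply (S2) and a union bound to $\mathbf F_A$, $\mathbf U_j$ and $\mathbf e_j$, with $z=3m\log J$, $2\log J$ and $n$, respectively. This gives the claim for $\mathbf F_A$, together with $\|\mathbf U_j\|_n^2\le(1+o(1))\delta$ and $\|\mathbf e_j\|^2\le C(n+p_j)$.

If $\Pi_j$ projects on the orthogonal complement of the columns of $\Lambda_j$, then
$$\mathbf X_j\mathbf X_j^\top=\mathbf Z_j\Lambda_j^\top\Lambda_j\mathbf Z_j^\top+\mathbf e_j\Pi_j\mathbf e_j^\top .$$
The first $K_j$ eigenvalues of this matrix are at least $np_j/2$. Let $P_j'$ project on the columns of $\mathbf Z_j$. Multiplying the eigenvector equations by $I-P_j'$ gives
$$\|(I-P_j')P_j\|\le2\|\mathbf e_j\|^2/(np_j).$$
The two projections have equal rank, so the same bound holds for $\|(I-P_j)P_j'\|$. By (S1),
$$\|\mathbf R_j\|_n\le C(1/n+1/p)\le C\kappa/\sqrt s.$$

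Summing squared block norms gives the two displayed bounds. Both are $o(1)$ for $|A|\le m$ by (S1), which proves the claim for $\hat\Gamma$. ∎

In particular, $\mathbf G_j$ and $\hat{\mathbf F}_j$ span the same space, and we may use $\mathbf G$ as the design. Let $\beta^A$ be the least squares coefficient of $\mathbf y$ on $\mathbf G_A$, extended by zeros.

### Expansion of the score

Put $r=\mathbf U^\top\mathbf v/n$ if $i=1$, and $r=\mathbf G^\top\mathbf v/n$ if $i=2$.

**Lemma 2 (score)** *There is a random $\bar\theta$ supported on $S$, with $\max_j\|\bar\theta_j-\theta_j\|\le C\kappa$, such that for all $B\supseteq S$ with $|B|\le m$ and $k=|B\setminus S|$,*
$$\|\mathbf G_B^\top(\mathbf y-\mathbf G\bar\theta)/n+r_B\|\le C\kappa\sqrt{1+k}, \tag{S3}$$
$$\|r_B\|+\|\beta^B-\bar\theta\|\le C(\Delta+\kappa\sqrt{1+k}). \tag{S4}$$

*Proof.* We have $\mathbf y-\mathbf G\theta=\boldsymbol\xi-\mathbf R\theta-\mathbf v$, with $\|\mathbf R\theta\|_n\le C\kappa$ and $\|\mathbf v\|_n^2\le(1+o(1))d$.

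*The response noise.* We first find $w$, supported on $S$, such that
$$\max_j\|w_j\|\le C\kappa,\qquad \|\mathbf G_B^\top(\boldsymbol\xi-\mathbf Gw)\|/n\le C\kappa\sqrt{1+k}. \tag{S5}$$

Under (C4), let $w$ be the least squares coefficient of $\boldsymbol\xi$ on $\mathbf G_S$, and condition on $(\mathbf F,\mathbf e)$. Each coordinate of $w$ and of $\mathbf G^\top(\boldsymbol\xi-\mathbf Gw)/n$ is a linear form in $\boldsymbol\xi$ with coefficient norm at most $C/\sqrt n$. By a union bound, all are at most $C\sqrt{\log J/n}$ in absolute value. The second vector vanishes on $S$, so (S5) follows.

Under (C4′), take $w_S=\Sigma_{SS}^{-1}\mathbf Z_S^\top\boldsymbol\xi/n$. For $B=S\cup\{j\}$,
$$\mathbf G_B^\top(\boldsymbol\xi-\mathbf Gw)/n=\{\mathbf Z_B^\top\boldsymbol\xi/n-\Sigma_{BS}w_S\}+\mathbf R_B^\top\boldsymbol\xi/n-(\hat\Gamma-\Sigma)_{BS}w_S .$$
Since $\|Z_B\|_{\psi_2}\le C$, the coordinates of $w$ and of the term in braces are averages of centered variables with bounded sub-exponential norms. Bernstein's inequality bounds them by $C\kappa$. The term in braces vanishes on $S$, and the second term has norm at most $C\kappa$.

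For the third term, put $\omega^2=(s+\log J)/n=o(\tau)$. Bernstein's inequality on a $1/2$-net gives $\|w\|\le C\omega$. By (S2) and Lemma 1,
$$\|(\hat\Gamma-\Sigma)_{BB}\|\le C(\omega+\sqrt d+\kappa)\le C\sqrt\tau.$$
The third term therefore has norm at most $C\omega\sqrt\tau\le C\kappa$. So the whole $S$ block of the score, and each other block, has norm at most $C\kappa$. This proves (S5).

*The factor error.* For $i=2$, (S3) now holds with $\bar\theta=\theta+w$.

For $i=1$, let $w'$ be the least squares coefficient of $\mathbf v$ on $\mathbf F_S$, and put $\mathbf v^\perp=\mathbf v-\mathbf Fw'$. By (C5), $\mathbf v$ is independent of $\mathbf F$. Its entries are independent and centered, with sub-Gaussian norm at most $L\sqrt d$. Conditioning on $\mathbf F$ shows that all coordinates of $w'$ and of $\mathbf F^\top\mathbf v^\perp/n$ are at most $C\kappa\sqrt d$ in absolute value. Consequently $\|w'\|=o(1)$ and
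$$\sqrt d\,\|w'\|\le C\kappa d\sqrt s\le C\kappa.$$
Now
$$\mathbf G_B^\top(\mathbf v-\mathbf Gw')-\mathbf U_B^\top\mathbf v=\mathbf F_B^\top\mathbf v^\perp+\mathbf R_B^\top\mathbf v^\perp-\mathbf U_B^\top\mathbf Fw'-\mathbf G_B^\top(\mathbf U+\mathbf R)w' .$$
By Lemma 1 and $\mathbf F_S^\top\mathbf v^\perp=0$, each term on the right has norm at most $Cn\kappa\sqrt{1+k}$. Thus (S3) holds with $\bar\theta=\theta+w-w'$.

Finally, Lemma 1 gives $\|r_B\|\le C\Delta\sqrt{1+k/s}\le C(\Delta+\kappa\sqrt k)$. The normal equations and (S3) then give (S4). ∎

### The sharp constants

**Lemma 3 (inverse covariance)** *Let $j\in B$ and $\Omega=\Sigma_{BB}^{-1}$. Then $\|\Omega_{jj}\|\le\nu$ and $\|\Omega_{j,B\setminus j}\|\le\mu$.*

*Proof.* Let $h$ be a unit vector supported on block $j$. Let $\pi$ be the spectral measure of $\Sigma_{BB}$ at $h$. It is a probability measure on $[a,b]$ with mean $h^\top\Sigma_{BB}h=1$. Integrating $1/z\le(a+b-z)/(ab)$ gives $h^\top\Omega h\le\nu$.

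Next,
$$\|(\Omega h)_{B\setminus j}\|^2\le h^\top\Omega^2h-(h^\top\Omega h)^2=\operatorname{var}_\pi(1/z).$$
For $z\ge a$,
$$\mu^2+\frac{z-1}{4a}-\Big(\frac1z-\frac{1+a}{2a}\Big)^2=\frac{(z-a)(z-2)^2}{4az^2}\ge0 .$$
Integrating against $\pi$ gives $\operatorname{var}_\pi(1/z)\le\mu^2$. ∎

For $\gamma\in\{0,d/2\}$, let $\beta^{B,\gamma}$ minimize
$$\|\mathbf y-\mathbf G_B\beta\|_n^2-\gamma\sum_{j\in B}\|\mathbf G_j\beta_j\|_n^2.$$
For $|B|\le m$ this is strictly convex by Lemma 1. The case $\gamma=d/2$ is (3) in the new coordinates, and $\beta^{B,0}=\beta^B$. Put $q=(1+\epsilon)^{-1/2}<1$.

**Lemma 4 (refitting)** *Fix $C_0$. Uniformly over $B\supseteq S$ with $|B\setminus S|\le C_0\ell$ and over $j\in B$, we have $\|\beta^{B,\gamma}-\theta\|=o(1)$ and*
$$\|\beta^{B,0}_j-\theta_j\|\le q\tau+o(\tau+\|\theta_j\|),\qquad \|\beta^{B,d/2}_j-\theta_j\|\le q\tau/2+o(\tau+\|\theta_j\|).$$

*Proof.* Let $N=I+o(1)$ be the block-diagonal part of $\hat\Gamma_{BB}$. The normal equations are
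$$(\hat\Gamma_{BB}-\gamma N)(\beta^{B,\gamma}-\bar\theta)_B=\mathbf G_B^\top(\mathbf y-\mathbf G\bar\theta)/n+\gamma N\bar\theta_B .$$
We have $\kappa\sqrt\ell=o(\tau)$ and $\|\bar\theta-\theta\|\le C\kappa\sqrt s\le C/\ell$. Lemmas 1 and 2 therefore give, in Euclidean norm,
$$(\beta^{B,\gamma}-\bar\theta)_B=\Omega f+o(\tau),\qquad f=\gamma\theta_B-r_B,\qquad \|f\|\le C\tau .$$
This proves the first claim. Since $\|\bar\theta_j-\theta_j\|=o(\tau)$, it remains to bound $(\Omega f)_j$.

If $i=1$, then $f=(\gamma I-\mathbf U_B^\top\mathbf U_B/n)\theta_B$. Because $|B|\le s+C_0\sqrt s$, the eigenvalues of $\mathbf U_B^\top\mathbf U_B/n$ lie in $[0,(1+o(1))d]$. Thus $\|f\|\le d-\gamma+o(d)$. Also
$$\|f_j\|\le\gamma\|\theta_j\|+\|\mathbf U_j\|_n\|\mathbf v\|_n\le\gamma\|\theta_j\|+Cd/\sqrt s .$$
By Lemma 3,
$$\|(\Omega f)_j\|\le\mu\|f\|+\nu\|f_j\|\le\mu(d-\gamma)+o(\tau+\|\theta_j\|).$$
The condition $p\ge(1+\epsilon)p_1^*$ gives $\mu d\le q\tau$, and both bounds follow.

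If $i=2$, then $\gamma=O(\tau^2)$ and $(\Omega r_B)_j=(\mathbf G_B\Omega_{Bj})^\top\mathbf v/n$. Lemma 1 gives $\|\mathbf G_B\Omega_{Bj}\|_n^2=\|\Omega_{jj}\|+o(1)$. Hence
$$\|(\Omega f)_j\|\le\sqrt{\nu d}+o(\tau).$$
The condition $p\ge(1+\epsilon)p_2^*$ gives $\sqrt{\nu d}\le q\tau/2$. ∎

### The search

**Lemma 5 (screening)** *The final set of the search satisfies $A\supseteq S$ and $|A\setminus S|\le C\ell$.*

*Proof.* Every level satisfies $t\ge c\lambda$, so $\kappa=o(t)$ and $\tau^2/t^2\le C\ell\le Cs$. Call a set stable at level $t$ if no move is possible. Put $\mathrm{RSS}^*=\|\mathbf y-\mathbf G\bar\theta\|_n^2$.

*Stable sets.* Let $A$ be stable with $|A|\le m-s$. Write $B=A\cup S$, $k=|A\setminus S|$ and $k'=|S\setminus A|$. The vector
$$\hat\Gamma_{BB}(\beta^B-\beta^A)_B=\mathbf G_B^\top(\mathbf y-\mathbf G\beta^A)/n$$
vanishes on $A$. Adding $j$ lowers RSS by at least $\|P_j(\mathbf y-\mathbf G\beta^A)\|_n^2$, so stability bounds each remaining block by $Ct$. Thus
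$$\|\beta^B-\beta^A\|\le Ct\sqrt{k'}. \tag{S6}$$

Deleting $j\in A$ raises RSS by at most $\|\mathbf G_j\beta_j^A\|_n^2$, so $\|\beta^A_j\|\ge ct$. Combine this with (S4) and (S6), and absorb the term $C\kappa\sqrt k$ using $\kappa=o(t)$. We obtain
$$ct\sqrt k\le\|\beta^A-\bar\theta\|\le C(\tau+t\sqrt{k'}). \tag{S7}$$
Hence $|A|\le Cs$. Since $\mathrm{RSS}(B)\le\mathrm{RSS}^*$, (S6) also gives
$$Q_t(A)\le\mathrm{RSS}^*+Ct^2s. \tag{S8}$$

*Size of the visited sets.* Suppose the next level starts from this $A$. Every set $A'$ visited at that level has $Q_{t/2}(A')\le Q_t(A)$. If $|A'|\le m-s$, then (S4) gives
$$\mathrm{RSS}(A')\ge\mathrm{RSS}(A'\cup S)\ge\mathrm{RSS}^*-C(\tau^2+\kappa^2|A'|).$$
Together with (S8), this yields $|A'|\le C's$, where $C'$ does not depend on the level. Sizes change by one at each move, and $C's+1\le m-s$ eventually. The bound therefore holds throughout the level. The empty set is stable at the first level, so by induction the bound holds along the whole path.

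*The last level.* Here $t\asymp\lambda=o(\tau)$. Each omitted active group has $\|\bar\theta_j\|\ge\tau/2$, so $\|\beta^A-\bar\theta\|\ge\tau\sqrt{k'}/2$. By (S7), first $k'\le C$, and then $k\le C\tau^2/t^2\le C\ell$.

Lemma 4 with $\gamma=0$ now applies to $B$, and gives $\|\beta_j^B\|\ge(1-q-o(1))\tau$ for all $j\in S$. By (S6),
$$(1-q-o(1))\tau\sqrt{k'}\le Ct\sqrt{k'}.$$
This forces $k'=0$. ∎

### Proof of Theorem 2

By Lemma 5, Lemma 4 applies to the final set $A$. By Lemma 1,
$$\|\hat\vartheta_j\|=\|\mathbf G_j\beta_j^{A,d/2}\|_n=(1+o(1))\|\beta_j^{A,d/2}\|$$
uniformly in $j$, so $\|\hat\vartheta\|=1+o(1)$. Inactive groups in $A$ have $\|\hat\vartheta_j\|\le(q/2+o(1))\tau$. Active groups have $\|\hat\vartheta_j\|\ge(1-q/2-o(1))\tau$. Since $q<1$, the threshold separates them. ∎

### Proof of Theorem 3

Here $\Delta=o(\tau)$. Take $\lambda_0=\sqrt{\tau(\Delta+\kappa)}$, so that $\Delta+\kappa\ll\lambda_0\ll\tau$. Let $\vartheta^\circ$ be the least squares coefficient of $\mathbf y$ on $\hat{\mathbf F}_S$, extended by zeros. By Lemmas 1 and 2, its active blocks have norm at least $\tau/2$. They therefore lie in the interior of the region where the penalty is constant.

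For $j\notin S$, apply (S4) to $S$ and to $B=S\cup\{j\}$. This gives
$$\|\hat{\mathbf F}_j^\top(\mathbf y-\hat{\mathbf F}\vartheta^\circ)\|/n\le C\|\hat\Gamma_{jB}(\beta^B-\beta^S)_B\|\le C(\Delta+\kappa)=o(\lambda_0).$$
For all sufficiently small $h$, the objective (2) at $\vartheta^\circ+h$ therefore exceeds its value at $\vartheta^\circ$ by at least
$$\tfrac12\|\hat{\mathbf F}h\|_n^2+\tfrac12\lambda_0\sum_{j\notin S}\|h_j\|.$$
This is positive for $h\ne0$, because $\hat{\mathbf F}_S$ has full column rank. ∎
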